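# A Short Proof of the Optimality Conditions for Convex Function Approximation with Relu Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liang characterized the best uniform approximation of a strictly convex univariate function by a Relu network output with $n$ linear segments: it is unique, each segment is the best line on its own interval, and all segments have the same error. We give a short, self-contained proof of this theorem, including the existence of the optimum. The proof uses no derivatives, alternation theorem, fixed point theorem or iterative adjustment. Its main step is to take, among the partitions whose errors are nondecreasing from left to right, one with the largest sum of breakpoints. A single move of a single breakpoint shows that its errors are all equal.

## 1 Introduction

A Relu neural network with one input computes a continuous piecewise linear function. A basic question about its expressive power is therefore which function with $n$ linear segments lies closest to a given target. Liu and Liang [1, Theorem 1] answered this question in the uniform norm for targets with $f''>0$.

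Their proof finds the best single segment from Chebyshev's alternation theorem and differentiates its error with respect to an endpoint. It then repeatedly cuts, adjusts and rejoins neighboring segments. The repetition comes from trying to lower the largest error, which is not a local task. If three segments have errors $2,2,1$, no move of one breakpoint lowers the maximum.

We avoid this difficulty by optimizing a different quantity, one that a single move always improves. Our contributions are as follows.

1. We obtain a partition with equal errors from one extremal choice, with no induction on $n$ and no treatment of ties.
2. We deduce existence, necessity, sufficiency and uniqueness from one comparison. The target only needs to be continuous and strictly convex, and the competing approximations may be discontinuous.
3. We recover the error bounds of [1, Theorem 2] in a few lines.

Section 1.1 discusses earlier work and Section 2 fixes notation. Section 3 contains the proofs, and Section 4 concludes.

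### 1.1 Related work

The equal-error principle is much older than [1]. Lawson [2] studied it for segmented minimax approximation, and [3, 4] give algorithms for finding equal-error partitions. Piecewise linear approximation of convex functions was treated by Phillips [5], Cox [6] and Gavrilović [7]. A very brief argument for the necessity of equal errors appears in [8, Proposition 4]. It shifts one breakpoint to lower the maximum, so as written it does not cover ties such as the one above.

Equal-value partitions also occur in fair division. Their existence has been proved by compactness [9], by the Borsuk–Ulam theorem [10], and by Brouwer's theorem [11, Theorem 13]. Existence and uniqueness for a strictly monotone valuation appear in [12, Lemma 4.3], and [13] proves existence even for values of both signs.

Two ingredients of our proof are classical. Lemma 1 uses the familiar lowered chord and the three-point sign argument of Chebyshev and de la Vallée Poussin [14]. The comparison of two partitions through a pair of nested intervals is standard in segment approximation [2, 3], and [1] uses it for uniqueness. The statement of Lemma 2 is also known, but we have not seen our proof of it elsewhere. That proof follows the general idea of choosing a greatest subsolution, as in Perron's method and Tarski's fixed point theorem [15]. None of the results just cited is assumed below.

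## 2 Preliminaries

Throughout, $a<b$ and $f$ is continuous and strictly convex on $[a,b]$. This includes the case $f''>0$ of [1].

An approximation $f_n$ with $n$ segments consists of breakpoints $a=x_0<\dots<x_n=b$ and affine functions $S_1,\dots,S_n$ such that $f_n=S_i$ on $[x_{i-1},x_i]$. In particular $f_n$ is continuous. Neighboring segments may be collinear, so functions with fewer segments are included. Every such function is generated by a Relu network. Indeed, if $\sigma(z)=\max(0,z)$, $k_i$ is the slope of $S_i$ and $k_0=0$, then

$$f_n(x)=f_n(a)+\sum_{i=1}^n (k_i-k_{i-1})\,\sigma(x-x_{i-1}),\qquad a\le x\le b.$$

As in [1], we write $\Delta(f_n)=\max_{[a,b]}|f-f_n|$, and call $f_n$ *optimal* if no approximation with $n$ segments has a smaller error. We write $S_i^*$ for the best affine approximation of $f$ on $[x_{i-1},x_i]$ and $\Delta(S_i^*)$ for its error there. Lemma 1 shows that $S_i^*$ exists and is unique.

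## 3 Optimal Approximation of Univariate Convex Functions

### 3.1 Necessary and sufficient conditions for optimal approximation

**Theorem 1.** *For every $n\ge1$ there is exactly one optimal approximation $f_n^*$. An approximation $f_n$ is optimal if and only if*

$$S_i=S_i^*\ \text{ for all } i,\qquad\text{and}\qquad \Delta(S_1^*)=\Delta(S_2^*)=\dots=\Delta(S_n^*). \tag{3.1}$$

*In that case the common value is $\Delta(f_n^*)$.*

The requirement $S_i=S_i^*$ is implicit in [1]. It is needed because adding a constant to $f_n$ does not change the numbers $\Delta(S_i^*)$.

The proof uses two lemmas about one quantity. For $a\le u\le v\le b$, let

$$e(u,v)=\frac12\max_{0\le t\le1}\Big[(1-t)f(u)+tf(v)-f\big((1-t)u+tv\big)\Big], \tag{3.2}$$

which is half the largest gap between $f$ and its chord over $[u,v]$. The function $e$ is continuous, because the bracket is uniformly continuous in $(u,v,t)$. We have $e(u,u)=0$, and strict convexity gives $e(u,v)>0$ for $u<v$.

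**Lemma 1** (a single segment). *Let $u<v$ and $\varepsilon=e(u,v)$. Let $\ell$ be the affine function agreeing with $f$ at $u$ and $v$, and put $S^*=\ell-\varepsilon$. Then $S^*$ has error $\varepsilon$ on $[u,v]$. If an affine function $S$ has error at most $\varepsilon$ on an interval $J$ with $[u,v]\subseteq J\subseteq[a,b]$, then $S=S^*$ and $J=[u,v]$.*

*Proof.* On $[u,v]$, the function $f-S^*=\varepsilon-(\ell-f)$ lies between $-\varepsilon$ and $\varepsilon$. It equals $\varepsilon$ at $u$ and $v$, and $-\varepsilon$ at some interior point $c$. Hence $S-S^*$ is nonnegative at $u$ and $v$ and nonpositive at $c$. Being affine, it is zero. Outside $[u,v]$, strict convexity gives $f>\ell$, that is, $f-S^*>\varepsilon$. So $J=[u,v]$. □

Thus $S^*$ is the unique best line on $[u,v]$, and $e(u,v)$ is the least error of any line there. In particular, $e$ cannot decrease when the interval is enlarged.

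**Lemma 2** (equal errors). *There are points $a=x_0<\dots<x_n=b$ for which the numbers $e_i=e(x_{i-1},x_i)$ are all equal.*

*Proof.* Consider the sequences $a=x_0\le x_1\le\dots\le x_n=b$ that satisfy

$$e_1\le e_2\le\dots\le e_n. \tag{3.3}$$

They form a compact set, which contains $(a,\dots,a,b)$. Choose one with the largest sum $x_0+\dots+x_n$.

Suppose that $e_i<e_{i+1}$ for some $i$. Then $e_{i+1}>0$, so $x_i<x_{i+1}$, and by continuity we can move $x_i$ slightly to the right while keeping $x_i<x_{i+1}$ and $e_i<e_{i+1}$. This move does not decrease $e_i$, does not increase $e_{i+1}$, and changes no other error. So (3.3) still holds and the sum is larger, a contradiction.

Hence all $e_i$ are equal. Since $a<b$, at least one of them is positive. Therefore all are positive, and the points are distinct. □

***Proof of Theorem 1.*** Take any breakpoints $x_i$ as in Lemma 2, with common error $\varepsilon$, and use the best line on each interval. The two lines at an interior breakpoint $x_i$ both take the value $f(x_i)-\varepsilon$ there. So the lines join into a continuous approximation $g$, which satisfies (3.1) and has $\Delta(g)=\varepsilon$.

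Let $h$ be any approximation with $n$ segments and $\Delta(h)\le\varepsilon$, and let $a=y_0<\dots<y_n=b$ be its breakpoints. By Lemma 1, no interval of $h$ properly contains an interval of $g$. However:

- if $y_i>x_i$ for some $i$, the least such $i$ gives $y_{i-1}\le x_{i-1}<x_i<y_i$;
- if $y_i<x_i$ for some $i$, the greatest such $i$ gives $y_i<x_i<x_{i+1}\le y_{i+1}$.

Hence $y_i=x_i$ for all $i$, and Lemma 1 on each interval gives $h=g$.

***Existence and uniqueness.*** We have shown that every approximation other than $g$ has error greater than $\varepsilon$. So $g$ is the unique optimum $f_n^*$, and $\Delta(f_n^*)=\varepsilon$.

***Necessary conditions.*** An optimal $f_n$ equals $g$, breakpoints included, so it satisfies (3.1).

***Sufficient conditions.*** If $f_n$ satisfies (3.1), we may take its breakpoints as the $x_i$ above. Then $f_n=g$, which is optimal. □

**Remark** (scope). The continuity of $h$ was never used. So $f_n^*$ remains the unique optimum when the segments need not meet, each being measured on its own closed interval. The theorem also covers targets with corners, and targets such as $x^3$ on $[0,1]$, which appears in the experiments of [1] although $f''(0)=0$.

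**Remark** (comparison with earlier proofs). The main saving over the classical treatment is in Lemma 2. Each usual route to equal errors needs a step that is absent here.

- Minimizing the largest error requires a further induction, or a second extremal choice, to remove ties.
- Laying down longest segments for a given tolerance requires an analysis of how the recursively defined breakpoints vary with that tolerance, including the case where they reach $b$ early.
- Repeatedly balancing neighbors requires a convergence proof.
- The short topological proofs [10, 11] rest on the Borsuk–Ulam or Brouwer theorem.

Under (3.3), a move that narrows one strict inequality can only add slack to the two adjacent inequalities. This is why one move suffices. In addition, the sign argument of Lemma 1 replaces both the alternation theorem and the differential computation in [1].

### 3.2 Approximation error bounds and approximation rate

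The same quantity $e$ gives the bounds of [1, Theorem 2], and hence the rate $\Theta(1/n^2)$ when $f''$ is continuous and positive.

**Theorem 2.** *Suppose in addition that $f\in C^2[a,b]$, and let $m=\min_{[a,b]} f''$ and $M=\max_{[a,b]} f''$. Then*

$$\frac{m(b-a)^2}{16n^2}\le\Delta(f_n^*)\le\frac{M(b-a)^2}{16n^2}. \tag{3.4}$$

*Proof.* Let $u<x<v$, and let $\ell$ be the chord over $[u,v]$. The remainder formula for linear interpolation gives $\ell(x)-f(x)=\frac12f''(\xi)(x-u)(v-x)$ for some $\xi\in(u,v)$. The maximum of $(x-u)(v-x)$ is $(v-u)^2/4$, so

$$\frac{m(v-u)^2}{16}\le e(u,v)\le\frac{M(v-u)^2}{16}.$$

By Theorem 1, $e$ equals $\Delta(f_n^*)$ on every interval of $f_n^*$. Apply the lower bound to a longest interval, whose length is at least $(b-a)/n$. Apply the upper bound to a shortest interval, whose length is at most $(b-a)/n$. □

## 4 Conclusion

We have proved the theorem of Liu and Liang for every continuous strictly convex target, using only convexity and elementary compactness. Pushing the breakpoints to the right while keeping the errors in order makes the errors equal. The lowered chords on the resulting intervals join continuously, and none of them can be changed or extended without exceeding the common error. They therefore form the unique optimal approximation.
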